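# How many measurement directions does an approximate quantum state need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The approximate state of $N$ qubits records single-qubit measurements along directions drawn uniformly from the sphere. With the standard estimator, the three Pauli axes give exactly the same variance, so the continuum of directions appears superfluous. We show that this equivalence fails once arbitrary post-processing is allowed. For any two different distributions of directions, each estimates some observable of norm at most one from a constant number of snapshots, while the other needs exponentially many in $N$. More generally, a single-qubit criterion decides whether one qubit measurement matches another on all many-qubit observables. We then determine how many directions match the full sphere on $N$ qubits, for every observable and precision, up to a constant factor in the error. With any fixed non-zero readout error the answer is $\Theta(\log^2N)$. With ideal readout it is $N$, up to a factor $O(\log^2 N)$.

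## 1 Introduction

A classical record of a quantum experiment is useful to the extent that expectation values can be recovered from it. Paini, Kalev, Padilha and Ruck [1] proposed a record, the *approximate quantum state*, made of $M$ snapshots. In each snapshot every qubit is measured along its own uniformly random direction. The record consists of $3MN$ numbers, two thirds of which are continuous angles.

The local classical shadows of Huang, Kueng and Preskill [2] use only the axes $x$, $y$ and $z$. The mean and variance of the standard estimator involve moments of order at most three in each direction, and the Pauli axes reproduce these moments of the sphere. The two protocols are therefore commonly treated as equivalent (see e.g. [3]). However, the standard estimator can be far from the best one [4–6], and other estimators depend on higher moments. We compare these works with ours in Sec. 4.

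This leads us to ask whether the continuous angles of [1] carry information that a finite set of directions does not, and how large such a set must be to replace them. We show that no fixed set suffices, and that no distribution of directions can replace any other. At a given system size, a finite set does suffice. Its minimal size depends sharply on whether the readout is noisy.

## 2 Measurement ensembles and the estimation error

We first introduce two single-qubit quantities, and then show that they control the estimation of all $N$-qubit observables. Proofs are given in the appendices. Logarithms are natural.

### 2.1 One qubit

An *ensemble* is a probability measure $\nu$ with mean zero on the closed unit ball of $\mathbb R^3$. It defines the measurement with effects $\Pi(u)\,d\nu(u)$, where
$$\Pi(u)=\mathbb 1+u\cdot\vec\sigma .$$
Every qubit measurement is equivalent to one of this form. Measuring along a random axis $\vec n$, with outcome $m=\pm1$, amounts to recording the *direction* $u=m\vec n$.

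The protocol of [1] corresponds to the uniform probability measure $\omega$ on the sphere $S^2$. Pauli measurements correspond to the uniform measure on the six vertices of the octahedron. A readout error $p<1/2$ replaces $u$ by $\eta u$, with $\eta=1-2p$. We write $\nu_\eta$ for the resulting ensemble.

The Fisher information matrix at a Bloch vector $r$, $|r|<1$, is
$$J_\nu(r)=\int\frac{uu^T}{1+r\cdot u}\,d\nu(u).$$
If the Bloch vector is drawn from a prior $\pi$ with mean $\bar r$, $|\bar r|<1$, its mutual information with the outcome is
$$I_\nu(\pi)=\iint(1+r\cdot u)\log\Lambda(r,u)\,d\nu(u)\,d\pi(r),\qquad \Lambda(r,u)=\frac{1+r\cdot u}{1+\bar r\cdot u}.$$

For example, let $\pi$ be uniform on two antipodal unit vectors $\pm e$. Then $I_\omega=\log2-\frac12\approx0.193$. The Pauli ensemble gives $\frac13\log 2\approx0.231$ when $e$ is a coordinate axis, and about $0.177$ when $e=(1,1,1)/\sqrt3$. Each ensemble is thus the more informative one for some prior. We show in App. A that this happens for any two different ensembles on $S^2$, at any common readout error.

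### 2.2 $N$ qubits

A snapshot is obtained by measuring every qubit with the same ensemble $\nu$. For a state $\rho$, the snapshot $\mathbf u=(u_1,\dots,u_N)$ has density
$$q_\rho(\mathbf u)=\mathrm{Tr}\big[\rho\,\Pi(u_1)\otimes\cdots\otimes\Pi(u_N)\big]$$
with respect to $\nu^{\otimes N}$. We measure the quality of $M$ independent snapshots by the smallest worst-case error,
$$\mathcal E_\nu(O,M)=\inf_{\hat o}\,\sup_\rho\Big(\mathbb E\,\big|\hat o-\mathrm{Tr}[O\rho]\big|^2\Big)^{1/2}.$$
The infimum runs over all functions $\hat o$ of the whole record, including biased and non-linear ones. The supremum runs over all $N$-qubit states.

We say that $\mu$ *outperforms* $\nu$ with exponent $\gamma>0$ if, for every $N$, there is an observable $0\le O\le\mathbb 1$ such that
$$\mathcal E_\mu(O,M)\le\frac1{2\sqrt M},\qquad \mathcal E_\nu(O,M)\ge\frac12-4Me^{-\gamma N}\qquad\text{for all }M. \tag{1}$$
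An error of $1/2$ is achieved with no data at all. Equation (1) therefore says that exponentially many snapshots of $\nu$ are almost useless for $O$.

**Theorem 1.** *Let $\mu$ and $\nu$ be any two ensembles.*

*(a) If $\kappa\ge1$ and $J_\mu(r)\preceq\kappa J_\nu(r)$ for all $|r|<1$, then for all $N$, $M$ and $O$,*
$$\mathcal E_\nu(O,M)\le4\,\kappa^{N/2}\,\mathcal E_\mu(O,M). \tag{2}$$

*(b) If $J_\mu(r)\preceq J_\nu(r)$ fails for some $|r|<1$, then $\mu$ outperforms $\nu$.*

Taking $\kappa=1$ gives a dichotomy. Either $\nu$ is within a factor of four of $\mu$ on every observable of every system, or it is exponentially worse on some bounded observable. For two distributions of directions, only the second case occurs.

**Theorem 2.** *Let $\mu\ne\nu$ be ensembles on $S^2$ and let $0<\eta\le1$. Then each of $\mu_\eta$ and $\nu_\eta$ outperforms the other.*

In particular, the protocols of [1] and [2] are exponentially separated in both directions. No finite design, of any order, reproduces the approximate state for all $N$.

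The uniform ensemble nevertheless has a special role. We show in App. B that, for every ensemble $\nu$ on $S^2$,
$$\mathcal E_{\omega_\eta}(O,M)\le4\sup_U\mathcal E_{\nu_\eta}(UOU^\dagger,M), \tag{3}$$
where $U$ ranges over products of single-qubit unitaries. On any class of observables closed under such rotations, the worst-case error of $\omega_\eta$ is therefore within a factor of four of the best. No other distribution of directions has this property. Indeed, $\mathcal E_{\omega_\eta}$ is invariant under these rotations, so $\nu_\eta$ is exponentially worse on the orbit of the observable supplied by Theorem 2.

The observables in (1) come from random codes, and we have not optimised the exponents. A weaker exponential gap already appears for the product projectors studied in [1]. For ideal readout, the projector onto the product state with all Bloch vectors equal to $(1,1,1)/\sqrt3$ satisfies (App. E)
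$$M\,\mathcal E_\omega^2\le1.3^N,\qquad \liminf_{M\to\infty}M\,\mathcal E_{\rm Pauli}^2\ge\frac{1.5^N-1}{16}. \tag{4}$$

## 3 Number of directions and readout errors

We now fix the system size. Let $n^*(N,p)$ be the smallest $n$ for which some ensemble $\nu$, supported on $n$ points of $S^2$, satisfies
$$\mathcal E_{\nu_\eta}(O,M)\le10\,\mathcal E_{\omega_\eta}(O,M)\qquad\text{for all $N$-qubit observables $O$ and all $M$}. \tag{5}$$
The constant 10 can be replaced by any larger one without changing the orders below.

**Theorem 3.** *(a) Fix $0<p<1/2$ and define $\xi>0$ by $\cosh\xi=1/\eta$. For all sufficiently large $N$,*
$$\Big(\frac{\log N}{17\,\xi}\Big)^2\le n^*(N,p)\le\Big(\frac{\log N}{\xi}\Big)^2. \tag{6}$$
*Moreover, for every ensemble with fewer directions than the left-hand side, some $0\le O\le\mathbb 1$ has $\mathcal E_{\omega_\eta}(O,M)\le1/(2\sqrt M)$ for all $M$, but $\mathcal E_{\nu_\eta}(O,M)\ge\frac12-4e^{-\sqrt N}$ for all $M\le e^{\sqrt N}$.*

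*(b) There is an absolute constant $c>0$ such that, for all sufficiently large $N$,*
$$c\,\frac{N}{\log^2N}\le n^*(N,0)\le242\,N. \tag{7}$$

Both upper bounds use the same explicit ensemble $\nu^{(k)}$. Its heights $u_z$ are the $k$ Gauss–Legendre nodes, with their Gauss weights, and its azimuths take $2k$ equally spaced values. It has $2k^2$ points and is symmetric under $u\mapsto-u$, so it is implemented by ordinary measurements along $k^2$ axes. It integrates every polynomial of degree at most $2k-1$ exactly as $\omega$ does.

The lower bounds also apply if one measures along uniform directions and then rounds the record to $n$ values per qubit. The rounded record is an ensemble on at most $n$ points of the ball of radius $\eta$. Writing each point as a convex combination of two points on the sphere of radius $\eta$ shows that it is a coarse-graining of an ensemble with at most $2n$ directions.

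The table summarises the results. Its last column is $\log_2n^*$, the number of bits that replace the three numbers per qubit and snapshot in [1].

| Readout | Directions | Bits per qubit and snapshot |
|---|---|---|
| Fixed error $0<p<1/2$ | $\Theta(\log^2N)$ | $2\log_2\log N+O(1)$ |
| Ideal | $\Omega(N/\log^2N)$ and $O(N)$ | $(1+o(1))\log_2N$ |

The two regimes differ because a readout error keeps all outcome densities away from zero. The integrand of $J_\nu$ is then analytic, and quadrature converges exponentially fast. With ideal readout, an estimator can exploit outcomes that are almost impossible, and a finite ensemble resolves these poorly.

## 4 Related work

*Optimised estimators.* The freedom to change the estimator of an overcomplete measurement is exploited in [4–6]. Caprotti, Morris and Dakić [5] found that the optimised shadow norm of product projectors under Pauli measurements depends on their orientation. Equation (4) is an example in the same spirit. These works optimise unbiased sample means for a given measurement. Our results compare different measurements over all observables, with lower bounds that hold for all estimators.

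*Designs and finite measurements.* Cho, Oh and Kim [7] showed that approximate global designs can lose the learning guarantees of exact ones. Theorem 2 concerns exact local designs of every order. Aubrun and Lancien [8] sparsified the local uniform measurement in the total-variation norm, which fixes the number of samples for a test only up to a square. Gauss quadratures were used to build finite measurements in [9]. For a single noisy qubit, Taherpour, Taherpour and Khattab [10] controlled the Fisher matrix of designs by a polynomial approximation like that of App. C, and also used a harmonic rigidity argument. To our knowledge, neither Theorem 2 nor the dependence on $N$ in Theorem 3 was known.

*Information theory and statistics.* The condition in Theorem 1 is the "less noisy" order of Körner and Marton [11], in its $\chi^2$ form [12]. Qubit and qudit measurements are compared through Fisher matrices in [13]. The coding argument of App. B is the wiretap construction [14–16]. The characterisation of the minimax error by a modulus of continuity goes back to Donoho and Liu [17], and we follow the proof of Polyanskiy and Wu [18]. App. A builds on the observation of Jozsa, Robb and Wootters [19] that all complete measurements extract the same information from uniformly random pure states. The potential estimate in App. D is of the type studied by Wagner [20].

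## 5 Conclusions and outlook

The directions of an approximate quantum state affect what can be learned from it, even when they leave the standard variance unchanged. Any two distributions of directions are exponentially incomparable, and the uniform one is the only distribution that is near-optimal on every rotation-invariant class of observables. With noisy readout, $\Theta(\log^2N)$ directions reproduce its performance on $N$ qubits.

We have not closed the factor $\log^2N$ in (7). Our results concern the number of snapshots, and we make no claim about the cost of evaluating the optimal estimators. It would be useful to find efficiently computable observables satisfying (1), and to extend the comparison to directions chosen adaptively.

## A One qubit

Extend $q_X$ linearly to Hermitian operators $X$. For $\rho\ge0$ on any number of qubits, define
$$F^\nu_\rho(X)=\int\frac{q_X^2}{q_\rho}\,d\nu^{\otimes N},$$
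with $0/0=0$ and $a/0=\infty$ for $a>0$. For two states, $F^\nu_\rho(\rho'-\rho)$ is the $\chi^2$ divergence between their snapshot distributions. We also write $\phi(x)=(1+x)\log(1+x)$.

**Comparison of Fisher forms.** Let $\rho>0$ be a qubit state with Bloch vector $r$, and write $X=x_0\rho+\frac12w\cdot\vec\sigma$. Then $q_X=x_0q_\rho+w\cdot u$. Since $\nu$ has mean zero,
$$F^\nu_\rho(X)=x_0^2+w^TJ_\nu(r)w.$$
The hypothesis of Theorem 1(a), with $\kappa\ge1$, therefore gives
$$F^\mu_\rho(X)\le\kappa F^\nu_\rho(X). \tag{8}$$
By homogeneity, (8) holds for all $\rho>0$ of any trace. It extends to all $\rho\ge0$ by applying it to $\rho+\epsilon\mathbb 1$ and using monotone convergence.

**A prior when the Fisher order fails.** Suppose $w^TJ_\mu(\bar r)w>w^TJ_\nu(\bar r)w$. Let $\pi$ be uniform on $\bar r\pm\tau w$, with $\tau$ small. The two values of $\Lambda$ sum to 2, so $\Lambda\le2$. Expanding $\phi$ gives
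$$I_\nu(\pi)=\tfrac12\tau^2\,w^TJ_\nu(\bar r)w+O(\tau^4),$$
and likewise for $\mu$. Hence $I_\mu(\pi)>I_\nu(\pi)$ for small $\tau$.

**A prior for any two distributions of directions.** Let $\mu\neq\nu$ be ensembles on $S^2$, and set
$$\Psi(e)=\int\phi(\eta\,e\cdot u)\,d(\mu-\nu)(u),\qquad e\in S^2.$$
The values of $\phi$ lie in $[-e^{-1},2\log2]$, so $|\Psi|\le2$. By the Funk–Hecke formula, every spherical harmonic $Y$ of degree $\ell$ satisfies
$$\int\Psi Y\,d\omega=c_\ell\int Y\,d(\mu-\nu),\qquad c_\ell=\frac12\int_{-1}^1\phi(\eta z)P_\ell(z)\,dz, \tag{9}$$
where $P_\ell$ is the Legendre polynomial.

For $\ell\ge2$ we have $\phi^{(\ell)}(x)=(-1)^\ell(\ell-2)!\,(1+x)^{1-\ell}$. Rodrigues' formula and $\ell$ integrations by parts give
$$c_\ell=\frac{(-1)^\ell}{2\ell(\ell-1)}\int_{-1}^1\Big[\frac{\eta(1-z^2)}{2(1+\eta z)}\Big]^\ell(1+\eta z)\,dz\ne0. \tag{10}$$
The boundary terms vanish, also when $\eta=1$.

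The measure $\mu-\nu$ annihilates harmonics of degree 0 and 1, but not all harmonics. So $\Psi$ has no components of degree 0 or 1, and $\Psi\ne0$. It follows that $\pi=(1+\Psi/2)\,\omega$ is a probability measure with mean zero. For this prior $\Lambda\le2$, and
$$I_{\mu_\eta}(\pi)-I_{\nu_\eta}(\pi)=\int\Psi\,d\pi=\tfrac12\|\Psi\|_2^2>0, \tag{11}$$
where the norm is that of $L^2(\omega)$. The roles of $\mu$ and $\nu$ can be exchanged.

## B $N$ qubits

### B.1 The minimax error

Define
$$\delta_\nu(O,M)=\sup\big\{\mathrm{Tr}[O(\rho'-\rho)]:\ \rho,\rho'\text{ states},\ F^\nu_\rho(\rho'-\rho)\le1/M\big\}.$$
We show that
$$\tfrac14\,\delta_\nu\le\mathcal E_\nu\le\delta_\nu. \tag{12}$$

For the lower bound, take an admissible pair $\rho,\rho'$ and an estimator with worst-case error $E$. The $\chi^2$ divergence between the two records is at most $(1+1/M)^M-1\le e-1$. By Cauchy–Schwarz, the two means of the estimator differ by at most $\sqrt{e-1}\,E$. Each bias is at most $E$, so $\mathrm{Tr}[O(\rho'-\rho)]\le(2+\sqrt{e-1})E\le4E$.

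For the upper bound, let $f$ be a bounded measurable function of one snapshot. Put $b_f(\rho)=\mathrm{Tr}[O\rho]-\mathbb E_\rho f$ and
$$L(f;\rho,\rho')=b_f(\rho')-b_f(\rho)+\sqrt{\mathrm{Var}_\rho f/M}.$$
This function is continuous and convex in $f$. It is continuous and concave in $(\rho,\rho')$, which ranges over a compact convex set. Under these conditions the minimax theorem [21] gives $\inf_f\max_{\rho,\rho'}L=\max_{\rho,\rho'}\inf_fL$.

Now $F^\nu_\rho(\rho'-\rho)=\sup_f(\mathbb E_{\rho'}f-\mathbb E_\rho f)^2/\mathrm{Var}_\rho f$. By rescaling $f$, we see that $\inf_fL$ equals $\mathrm{Tr}[O(\rho'-\rho)]$ for admissible pairs and $-\infty$ otherwise. Hence, for every $\epsilon>0$, some $f$ has $L\le\delta_\nu+\epsilon$ for all pairs. Add a constant to $f$ so that $\max b_f=0$, and take $\rho'$ to be a maximiser. Then
$$|b_f(\rho)|+\sqrt{\mathrm{Var}_\rho f/M}\le\delta_\nu+\epsilon\qquad\text{for all }\rho. \tag{13}$$
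The sample mean of $f$ proves the upper bound in (12).

We note one consequence. Suppose $\rho>0$, $\mathrm{Tr}X=0$ and $F^\nu_\rho(X)\le\Phi$ with $\Phi>0$. Then $\rho\pm X/\sqrt{M\Phi}$ are states for large $M$, and so
$$\mathcal E_\nu(O,M)\ge\frac{|\mathrm{Tr}[OX]|}{4\sqrt{M\Phi}}\qquad\text{for all sufficiently large }M. \tag{14}$$

### B.2 Proof of Theorem 1(a) and of Eq. (3)

Fix the outcomes on all qubits except the $j$th. Contracting $\rho$ and $X$ with the corresponding operators $\Pi(u_i)$ leaves a positive operator and a Hermitian operator on qubit $j$. Apply (8) to them and integrate over the other outcomes. This replaces $\mu$ by $\nu$ on qubit $j$ at the cost of a factor $\kappa$, whichever ensembles are used on the other qubits. After $N$ steps we obtain
$$F^\mu_\rho(X)\le\kappa^NF^\nu_\rho(X)$$
for every $\rho$, entangled or not.

If $(\rho,\rho')$ is admissible for $\nu$, then $(\rho,\ \rho+\kappa^{-N/2}(\rho'-\rho))$ is admissible for $\mu$. Thus $\delta_\nu\le\kappa^{N/2}\delta_\mu$, and (2) follows from (12).

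For (3), observe that independent Haar rotations turn any distribution of directions into $\omega$. Therefore
$$F^{\omega_\eta}_\rho(X)=\int F^{\nu_\eta}_{U\rho U^\dagger}(UXU^\dagger)\,dU.$$
A pair admissible for $\omega_\eta$ is thus, after some rotation $U$, admissible for $\nu_\eta$. This gives $\delta_{\omega_\eta}(O,M)\le\sup_U\delta_{\nu_\eta}(UOU^\dagger,M)$, and (12) completes the proof.

### B.3 Proofs of Theorems 1(b) and 2

Both theorems follow by applying the next lemma to the priors of App. A.

**Lemma.** *If a prior $\pi$ has $\Lambda\le2$ and $\Delta=I_\mu(\pi)-I_\nu(\pi)>0$, then $\mu$ outperforms $\nu$ with exponent $\gamma=\Delta^2/256$.*

*Proof.* Put $\zeta=e^{-\gamma N}$, and note that $\Delta\le\log 2$.

For either ensemble, consider $i=\log\Lambda(r,u)$ under the joint law of input and outcome. Its mean is the mutual information $I$. Since $e^i\le2$ and $\mathbb Ee^{-i}\le1$, we have $\mathbb Ee^{|i|}\le3$. Using $x^2e^{x/2}\le16e^{x-2}$ for $x\geq0$, Taylor's theorem gives
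$$\mathbb Ee^{si}\le\exp(sI+4s^2)\qquad\text{for }|s|\le\tfrac12.$$
Let $\Lambda_N(\mathbf r,\mathbf u)=\prod_j\Lambda(r_j,u_j)$. Chernoff's bound with $s=\pm\Delta/32$ shows that each of the events
$$\pm(\log\Lambda_N-NI)\ge N\Delta/4 \tag{15}$$
has probability at most $\zeta$.

Draw $K=\lceil e^{N(I_\nu+\Delta/2)}\rceil$ independent strings $\mathbf r^1,\dots,\mathbf r^K$ from $\pi^{\otimes N}$. Let $\rho_1$ be the uniform mixture of the corresponding product states. Let $\rho_0$ be the product state with all Bloch vectors equal to $\bar r$. Write $P^\mu_a$ and $P^\nu_a$ for the snapshot distributions of $\rho_a$.

For the ensemble $\mu$, define
$$A=\{\mathbf u:\ \Lambda_N(\mathbf r^j,\mathbf u)\ge e^{N(I_\mu-\Delta/4)}\text{ for some }j\}.$$
Each $\Lambda_N(\mathbf r^j,\cdot)$ has mean one under $P_0^\mu$. Markov's inequality and a union bound give $P^\mu_0(A)\le2e^{-N\Delta/4}\le2\zeta$, for every choice of strings. By (15), the average of $P^\mu_1(A^c)$ over the strings is at most $\zeta$.

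For the ensemble $\nu$, the density of $P_1^\nu$ relative to $P_0^\nu$ is $K^{-1}\sum_j\Lambda_N(\mathbf r^j,\mathbf u)$. For fixed $\mathbf u$, the terms are independent with mean one. Split each term according to whether it exceeds $T=e^{N(I_\nu+\Delta/4)}$. The lower part has variance at most $T$, and the upper part is controlled by (15). Hence
$$\mathbb E\,\|P^\nu_1-P^\nu_0\|_1\le\sqrt{T/K}+2\zeta\le3\zeta.$$
We can therefore fix strings for which $P_1^\mu(A^c)$ and $\|P^\nu_1-P^\nu_0\|_1$ are both at most $4\zeta$.

Now set
$$O=\int_A\Pi(u_1)\otimes\cdots\otimes\Pi(u_N)\,d\mu^{\otimes N}.$$
Then $0\le O\le\mathbb 1$. For every state $\rho$, $\mathrm{Tr}[O\rho]$ is the probability that a $\mu$-snapshot lies in $A$. The empirical frequency of $A$ gives the first inequality in (1).

For the second we may assume $8M\zeta<1$. We have $g=\mathrm{Tr}[O(\rho_1-\rho_0)]\ge1-6\zeta$. The two $\nu$-records of length $M$ have total variation distance at most $2M\zeta$. Integrating $(\hat o-a)^2+(\hat o-b)^2\ge(a-b)^2/2$ against the minimum of their densities gives $\mathcal E_\nu^2\ge\frac14g^2(1-2M\zeta)$. Thus
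$$\mathcal E_\nu\ge\tfrac12(1-6\zeta)(1-2M\zeta)\ge\tfrac12-4M\zeta.\qquad\square$$

## C Finite ensembles with readout errors

Here we prove Theorem 3(a). Put $\lambda=e^{-\xi}$, so that $\eta=2\lambda/(1+\lambda^2)$.

**Upper bound.** The Poisson kernel gives the Chebyshev expansion
$$\frac1{1+\eta x}=\frac1{\sqrt{1-\eta^2}}\Big(1+2\sum_{j\ge1}(-\lambda)^jT_j(x)\Big),\qquad|x|\le1.$$
For $k\ge2$, truncation at degree $2k-3$ leaves an error of at most
$$R_k=\frac{2\lambda^{2k-2}}{(1-\lambda)\sqrt{1-\eta^2}}.$$
Insert this expansion in
$$w^TJ_{\nu_\eta}(r)w=\eta^2\int\frac{(w\cdot u)^2}{1+\eta\,r\cdot u}\,d\nu(u).$$
The measures $\omega$ and $\nu^{(k)}$ agree on the polynomial part, and both integrate $(w\cdot u)^2$ to $|w|^2/3$. The two quadratic forms therefore differ by at most $2R_k\eta^2|w|^2/3$. Each of them is at least $\eta^2|w|^2/6$.

Theorem 1(a) thus applies with $\kappa=1+4R_k$. We obtain $4R_k\le1/N$ with $k=\log N/(2\xi)+O(1)$. The factor in (2) is then at most $4\sqrt e<10$, and the number of directions is $2k^2=(\frac12+o(1))(\log N/\xi)^2$.

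**Lower bound.** Let $\nu$ have at most $n$ points, and put $t=\lfloor\sqrt n\rfloor$. Polynomials of degree at most $t$ on $S^2$ form a space of dimension $(t+1)^2>n$. Some such $g$, with $\|g\|_2=1$, therefore vanishes on the support of $\nu$. The addition theorem gives $\|g\|_\infty\le t+1$, so $\|g^2\|_2\le t+1$.

Let $h_\ell$ be the harmonic components of $g^2$, and define $\Psi$ as in App. A with $\mu=\omega$. By (9),
$$1=\int g^2\,d(\omega-\nu)=\sum_{\ell=2}^{2t}\frac1{c_\ell}\int h_\ell\Psi\,d\omega\le\frac{(t+1)\,\|\Psi\|_2}{\min_{2\le\ell\le2t}|c_\ell|}.$$
The bracket in (10) is continuous and equals $\lambda$ at the interior point $z=-\lambda$. Hence $|c_\ell|\ge e^{-(1+o(1))\xi\ell}$ as $\ell\to\infty$, and
$$\|\Psi\|_2\ge e^{-(2+o(1))\xi\sqrt n},$$
uniformly in $\nu$.

By (11) and the Lemma, $\omega_\eta$ outperforms $\nu_\eta$ with exponent
$$\gamma=\frac{\|\Psi\|_2^4}{1024}\ge e^{-(8+o(1))\xi\sqrt n}.$$
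For $n=\lfloor(\log N/17\xi)^2\rfloor$ this gives $\gamma N\ge N^{9/17-o(1)}\ge2\sqrt N$. Equation (1) now yields the last assertion of Theorem 3(a). In particular, (5) fails at $M=\lfloor e^{\sqrt N}\rfloor$.

## D Finite ensembles with ideal readout

Here we prove Theorem 3(b).

### D.1 Upper bound

We first convert snapshots of $\nu^{(k)}$ into slightly noisy uniform snapshots, and then remove the noise.

Take $k=\lceil10\sqrt N\rceil$, so that $2k^2\le242N$. Let $x$ be the largest zero of $P_k$. Bruns' inequality [22, Theorem 6.21.2] gives $x>\cos\big(\pi/(k+\frac12)\big)$. Hence $1-x\le5/k^2\le1/(20N)$.

Let $Q(z)$ be the multiple of $[P_k(z)/(z-x)]^2$ with $\frac12\int_{-1}^1Q\,dz=1$. It is non-negative and has degree $2k-2$. Orthogonality of $P_k$ to lower degrees gives $\frac12\int_{-1}^1zQ(z)\,dz=x$. On each qubit, replace the outcome $u$ by a random $v$ with law $Q(u\cdot v)\,d\omega(v)$. By exactness of the quadrature,
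$$\int Q(u\cdot v)\,\Pi(u)\,d\nu^{(k)}(u)=\int Q(u\cdot v)\,\Pi(u)\,d\omega(u)=\Pi(xv).$$
The new record is therefore distributed exactly as that of [1] with readout parameter $\eta=x$.

Let $f$ satisfy (13) for $\omega$, and put $d=\delta_\omega+\epsilon$. Then $\mathrm{Var}_\rho f\le Md^2$ for all $\rho$. Let $a$ be the midpoint of the range of $\mathbb E_\rho f$. The variance in an equal mixture of two extremal states shows that the half-width of this range is at most $\sqrt M\,d$. Hence
$$\mathbb E_\rho(f-a)^2\le2Md^2\qquad\text{for all }\rho. \tag{16}$$

Let $A_j$ average a function over its $j$th argument with respect to $\omega$, and define
$$\tilde f=\prod_{j=1}^N\big(x^{-1}\mathrm{id}-(x^{-1}-1)A_j\big)f.$$
For a function $h$ of one direction, with uniform average $\bar h$,
$$\int\Pi(xv)\big(x^{-1}h-(x^{-1}-1)\bar h\big)\,d\omega=\int\Pi(v)\,h\,d\omega.$$
So the mean of $\tilde f$ on a noisy snapshot equals the mean of $f$ on an ideal one, for every state.

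Expanding the product writes $\tilde f-a$ as a combination of the functions $A_S(f-a)$, where $A_S=\prod_{j\in S}A_j$. The absolute values of the coefficients sum to $(2/x-1)^N\le e^{2/19}$. By Jensen's inequality, the second moment of $A_S(f-a)$ on a noisy snapshot of $\rho$ is at most $\mathbb E_{\rho_S}(f-a)^2$ on an ideal snapshot. Here $\rho_S$ is obtained from $\rho$ by fully depolarising the qubits in $S$ and applying the depolarising channel with contraction $x$ to the others.

Since $\rho_S$ is a state, (16) applies. The triangle inequality gives $\mathrm{Var}\,\tilde f\le2e^{4/19}Md^2\le3Md^2$. The sample mean of $\tilde f$ therefore has mean-square error at most $4d^2$, and averaging over the auxiliary randomness cannot increase it. Letting $\epsilon\to0$, we conclude that $\mathcal E_{\nu^{(k)}}\le2\delta_\omega\le8\,\mathcal E_\omega$.

### D.2 Lower bound

Let $\nu$ have at most $n$ points, with $n$ large. We construct a two-qubit observable on which $\nu$ loses a factor $1+\Omega(1/(n\log^2n))$, and then take tensor powers. All implied constants are absolute.

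**A two-qubit observable.** For unit vectors $e_1,e_2$ to be chosen, put
$$Z_j=e_j\cdot\vec\sigma,\qquad y=(e_1\cdot u_1)(e_2\cdot u_2),\qquad s=1-n^{-2}.$$
Under $\omega^{\otimes2}$ the variable $y$ is symmetric, with $\mathbb Ey^{2j}=(2j+1)^{-2}$. Define
$$G(s)=\mathbb E\frac1{1-sy}=\sum_{j\ge0}\frac{s^{2j}}{(2j+1)^2},\qquad B_1=\mathbb E\frac y{1-sy},\qquad B_2=\mathbb E\frac y{(1-sy)^2}.$$
We have $B_1=(G(s)-1)/s$ and $B_2=G'(s)$. The series gives
$$B_1=\Theta(1),\qquad B_2=\Theta(\log n),\qquad G(1)-G(s)=O(n^{-2}\log n).$$

Set $\beta=2B_1/B_2=\Theta(1/\log n)$ and
$$\rho=\tfrac14(\mathbb 1-sZ_1Z_2),\qquad X=\rho-\tfrac\beta4\mathbb 1,\qquad f=\frac{q_X}{q_\rho}=1-\frac\beta{1-sy}.$$
Then
$$F:=F^\omega_\rho(X)=1-2\beta+\beta^2G(s),\qquad F^\nu_\rho(X)=1-2\beta+\beta^2G_\nu, \tag{17}$$
where $G_\nu=\int(1-sy)^{-1}d\nu^{\otimes2}$. For large $n$ we have $0<F\le1$.

Define $O=\int f\,\Pi\otimes\Pi\,d\omega^{\otimes2}$. Then $f$ is an unbiased estimator of $O$ under $\omega$, and $\mathrm{Tr}[OX]=F$.

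The function $f$ is invariant under rotations about each $e_j$ and under the simultaneous inversion of $u_1$ and $u_2$. Consequently,
$$\int f^2\,\Pi\otimes\Pi\,d\omega^{\otimes2}=\mathbb E[f^2]\,\mathbb 1+\mathbb E[yf^2]\,Z_1Z_2.$$
Our choice of $\beta$ makes $\mathbb E[yf^2]=-2\beta B_1+\beta^2B_2$ vanish. Taking the expectation in $\rho$ identifies the remaining constant:
$$\int f^2\,\Pi\otimes\Pi\,d\omega^{\otimes2}=F\,\mathbb 1. \tag{18}$$

**Choice of the axes.** Let
$$h(z)=\sum_{j\ge0}\frac{z^{2j}}{2j+1},\qquad W(e)=\int h(e\cdot u)\,d\nu(u).$$
Averaging $G_\nu$ over a uniform $e_2$ gives $\int h(s\,e_1\cdot u)\,d\nu(u)\le W(e_1)$. Also $\int W\,d\omega=G(1)$. We claim that
$$\inf_eW(e)\le G(1)-\frac1{12n}. \tag{19}$$

On functions of $z=e\cdot u$, the spherical Laplacian acts as $\frac d{dz}(1-z^2)\frac d{dz}$. Termwise differentiation gives
$$\big((1-z^2)h'\big)'=\sum_{j\ge0}\frac{2z^{2j}}{2j+3}\ge\frac23,\qquad|z|<1.$$
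Thus $\nabla^2W\ge2/3$ away from the at most $2n$ points $\pm u$, with $u$ in the support of $\nu$.

Put $\tau=1/(2n)$. The cap $\{v:e\cdot v\ge1-\tau\}$ has measure $\tau/2$. It therefore avoids all these points for a set of centres $e$ of measure at least $1/2$. Let $\overline W(e)$ be the mean of $W$ over the boundary circle of the cap.

The function $V(v)=-\log\frac{1+e\cdot v}2$ satisfies $\nabla^2V=1$ and $V(e)=0$. For a cap avoiding the points, $W-\frac23V$ is subharmonic on it, so the mean-value inequality gives
$$\overline W(e)\ge W(e)-\tfrac23\log(1-\tau/2)\ge\inf W+\tau/3.$$
For all other centres, $\overline W(e)\ge\inf W$. By rotation invariance, $\int\overline W\,d\omega=\int W\,d\omega=G(1)$. Hence $G(1)\ge\inf W+\tau/6$, which is (19).

Since $G(1)-G(s)=o(1/n)$, we can choose $e_1$ and then $e_2$ so that $G_\nu\le G(s)-1/(14n)$. Equation (17) and $F\le1$ now give
$$F^\nu_\rho(X)\le F\exp\Big(-\frac{\beta^2}{14n}\Big). \tag{20}$$

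**Tensor powers.** Let $m=\lfloor(N-1)/2\rfloor$, and define
$$O_N=O^{\otimes m}\otimes\sigma_z,\qquad\rho_N=\rho^{\otimes m}\otimes\tfrac12\mathbb 1,\qquad X_N=X^{\otimes m}\otimes\tfrac12\sigma_z.$$
If a qubit is left over, append $\mathbb 1$ to $O_N$ and $\frac12\mathbb 1$ to the other two operators.

Under $\omega$, multiply the $m$ block estimators $f$ by the estimator $3u_z$ of $\sigma_z$. The product is unbiased. By (18), its second moment is $3F^m$ for every state, so
$$\mathcal E_\omega(O_N,M)\le\sqrt{3F^m/M}.$$

On the other hand, $\rho_N>0$, $\mathrm{Tr}X_N=0$, $\mathrm{Tr}[O_NX_N]=F^m$ and $F^\nu_{\rho_N}(X_N)\le F^\nu_\rho(X)^m$. Equations (14) and (20) give, for large $M$,
$$\frac{\mathcal E_\nu(O_N,M)}{\mathcal E_\omega(O_N,M)}\ge\frac1{4\sqrt3}\exp\Big(\frac{m\beta^2}{28n}\Big)=\frac1{4\sqrt3}\exp\Big(\Omega\Big(\frac N{n\log^2n}\Big)\Big).$$
For $n=\lfloor cN/\log^2N\rfloor$ with $c$ small enough, this exceeds 10. So (5) fails, and (7) is proved.

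## E Projectors onto product states

To prove (4), let $e=(1,1,1)/\sqrt3$, $z=e\cdot u$ and $E=\frac12(\mathbb 1+e\cdot\vec\sigma)$.

The function $f=1+\frac32z-\frac32z^2$ satisfies
$$\int f\,\Pi\,d\omega=E,\qquad\int f^2\,\Pi\,d\omega=\tfrac65\mathbb 1+\tfrac1{10}\,e\cdot\vec\sigma\preceq\tfrac{13}{10}\mathbb 1.$$
The product estimator is therefore unbiased for $E^{\otimes N}$, with second moment at most $1.3^N$ for every state.

For the Pauli ensemble, $z=\pm1/\sqrt3$ with equal weights. Take $X=\frac12(\mathbb 1+2e\cdot\vec\sigma)$ and let $\rho>0$ tend to $E$. Then $\mathrm{Tr}[EX]=3/2$, $\mathrm{Tr}[E\rho]\to1$ and $F^{\rm Pauli}_\rho(X)\to3/2$.

Apply (14) at the state $\rho^{\otimes N}$ to the traceless operator $X^{\otimes N}-\rho^{\otimes N}$. Its Fisher form is $F^{\rm Pauli}_\rho(X)^N-1$, which tends to $1.5^N-1$. Its trace against $E^{\otimes N}$ has the same limit. This gives the second inequality in (4).
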